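# A SHARP DEPTH HIERARCHY FOR EXACT NONLINEAR MATRIX AND TENSOR FACTORIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A deep nonlinear factorization describes each column of a matrix by a short latent code. Depth separations for functions do not show that the depth is necessary, because a shallower factorization may choose different codes. This paper determines what each layer saves in exact factorization. Suppose $n$ columns are generated by a network with nondecreasing widths $h_0\le\cdots\le h_L$, an injective linear output layer, almost any weights, and an activation such as tanh, sigmoid, SiLU or sine. We prove that a model with at most $\ell\le L$ nested standard activations needs $nh_{L-\ell}$ parameters to reproduce the matrix for a set of latent variables of positive measure. The bound holds at every width and for every architecture, and it is attained by deleting the first $L-\ell$ layers. For multi-mode factorizations with a core of full multilinear rank, the corresponding bound is sharp up to an additive constant. For approximate factorization we prove two weaker results: an error floor for fixed architectures with bounded parameters, and a polynomial separation at constant error between two sine layers and one Lipschitz hidden layer with polynomially bounded parameters.

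## 1 INTRODUCTION

Nonlinear deep matrix factorization (DMF) (Fan & Cheng, 2018) writes a matrix $X\in\mathbb R^{n_1\times n_2}$ as

$$X=W_{L+1}T_L,\qquad T_l=g_l(W_lT_{l-1}+b_l\mathbf 1^\top),\quad l=1,\dots,L,\qquad T_0=Z, \tag{1}$$

where both the weights and the codes $Z\in\mathbb R^{d\times n_2}$ are learned. Fan (2022) placed one such network in every mode of a Tucker decomposition and bounded the completion error in terms of the number of parameters. That analysis explains the benefit of depth by parameter count: a column costs $d$ numbers, whereas in linear factorization it costs as many as the rank.

This explanation needs a lower bound. Linear factorization cannot go below the rank, but a single wide hidden layer might achieve everything that $L$ layers do. It could reparametrize the latent space, store a few difficult features in the code, or share parameters between columns. We show that, for exact factorization of the data described above, none of these devices saves a single parameter over truncating the deep network.

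**Notation** Layer $l$ has $h_l$ units, and we set $h_l=d$ for $l\le0$. Activations act entrywise. The symbol $\times_j$ is the mode-$j$ product, $\mathcal X_{(j)}$ is the mode-$j$ unfolding, and $\|\cdot\|_F$ is the Frobenius norm. "Null" and "almost every" refer to Lebesgue measure. A function is semialgebraic if its graph is a finite union of sets defined by polynomial equations and inequalities.

**Depth separation for functions** Eldan & Shamir (2016) and Telgarsky (2016) proved exponential separations between networks of different depths, and Safran (2026) gave an exponential hierarchy for ReLU networks. Fefferman (1994) and Vlačić & Bölcskei (2021) showed that the input-output map of a nondegenerate tanh network determines its architecture. In all these results the competing networks receive the same input. In a factorization the input is free, so one extra code coordinate removes the difficulty of any single scalar function.

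**Models with free inputs** Bailey & Telgarsky (2018) determined how well ReLU networks fill a cube from a low-dimensional input. Their lower bound counts affine pieces, so it weakens as the width or the input dimension grows. The closest formulation to ours is that of *elusive functions* (Raz, 2010), which are maps whose image lies in the image of no low-degree polynomial map with few inputs. Our main theorem says that deep networks elude all shallower models, and it gives the exact threshold for the number of inputs.

**Differential algebra** The classification of elementary functions by nesting depth goes back to Liouville (see Ritt, 1948). We use the differential forms of Ax (1971) and Rosenlicht (1976), and our bookkeeping resembles the predimension of Zilber (2005). The new ingredient is a quantity that is monotone when a layer of the data network and a stage of the competing model are removed together.

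**Contributions of this paper** First, for networks satisfying an explicit condition on their weights and activations, we find the least number of parameters of an exact model at every depth (Theorem 1). Second, we extend the result to multi-mode factorizations, up to an additive constant (Theorem 2). Third, we give two lower bounds for approximation with bounded parameters (Theorems 3 and 4).

## 2 WHEN CAN A SHALLOWER MODEL REPLACE A DEEP FACTORIZATION?

We allow the competing model to be far more general than (1).

**Definition 1.** A *model with $p$ parameters* is a finite straight-line program with $p$ real inputs. Each step applies one of the following to earlier values:

1. a semialgebraic function of any number of variables, with arbitrary real coefficients;
2. $\log$ or $\arctan$;
3. $\exp$, $\sin$, $\cos$ or $\operatorname{erf}$.

Some of the values are designated as outputs. The *depth* is the largest number of steps of type 3 on a chain of dependencies. The model *represents* an array if some input produces that array as output.

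The number of steps is unrestricted. Matrix products, tensor contractions, convolutions, normalization and pooling add no depth. We call the following activations *standard*: identity, ReLU, ELU, softplus, GELU, SiLU, Mish, tanh, sigmoid, arctan, sine, cosine and the exponential. Each has depth at most one. A factorization with $\ell$ hidden layers of standard activations is therefore a model of depth at most $\ell$, whose parameters are its codes and trainable weights.

For the data we need a smaller class of activations. A function $g:\mathbb R\to\mathbb R$ is *exponential-rational* if $g(x)=R(x,e^{\lambda x})$, where $\lambda\in\mathbb C\setminus\{0\}$, the rational function $R(x,y)$ depends on $y$, and its denominator does not vanish at $(x,e^{\lambda x})$ for real $x$. Examples are tanh, sigmoid, SiLU, Mish, sine, cosine, sinh and the exponential.

**Assumption 1.** *The matrix $X=X(Z)$ is given by (1) with fixed weights and biases, where*

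*(i) every $g_l$ is exponential-rational;*

*(ii) $W_1,\dots,W_{L+1}$ have full column rank;*

*(iii) the rows of each of $W_1,\dots,W_L$ are linearly independent over $\mathbb Q$.*

The biases are arbitrary and may be zero. If $d\le h_1\le\cdots\le h_L\le n_1$, then (ii) and (iii) hold for almost all weights.

**Theorem 1.** *Suppose Assumption 1 holds, and let $\ell\ge0$ and $n_2\ge1$. A model of depth at most $\ell$ with*

$$p<n_2h_{L-\ell}$$

*parameters represents $X(Z)$ only for a null set of $Z$. Some model of depth at most $\ell$ with $n_2h_{L-\ell}$ parameters represents $X(Z)$ for every $Z$.*

The model may depend on the true weights, and its parameters may depend on $Z$ in any way. There are only countably many architectures with standard activations, so the theorem applies to all of them simultaneously.

**Corollary 1.** *Under Assumption 1, the following holds for almost every $Z$. If $X(Z)$ has an exact factorization of the form (1) with $\ell$ hidden layers of standard activations, latent dimension $\tilde d$, and $P$ weights and biases, then*

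$$n_2\tilde d+P\ \ge\ n_2h_{L-\ell}. \tag{2}$$

Each code coordinate saved below $h_{L-\ell}$ thus costs $n_2$ weights, which is the cost of storing that coordinate. Once $n_2$ exceeds the number of true weights and biases, the least latent dimension of a factorization with at most $\ell$ hidden layers and $P<n_2$ is exactly $h_{L-\ell}$. At $\ell=0$ this is the rank, and at $\ell=L$ it is the intrinsic dimension. Every finite nonincreasing sequence of positive integers occurs as such a profile.

For an extreme case, take $d=1$ and $h_1=\cdots=h_L=n_1$. With $L$ hidden layers, $n_2+O(Ln_1^2)$ parameters suffice. With $L-1$ layers, $n_1n_2$ parameters are necessary, so the matrix cannot be compressed at all.

Theorem 1 also applies to completion rules that compute their output from the observed entries by a program of depth $\ell$. Such a rule is a model whose parameters are the observations, so exact recovery requires $n_2h_{L-\ell}$ of them for almost every $Z$. This covers fixed autoencoders and unrolled algorithms. It does not cover exact minimization of a nonlinear DMF objective, which need not be a finite program.

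**Remark 1.** Condition (iii) cannot be dropped. If $g_1=\tanh$ and $W_1$ has integer entries, then $T_1$ is a rational function of the entries of $e^{2Z}$. Depth $L-1$ then suffices with $n_2d$ parameters.

## 3 MULTI-MODE DEEP MATRIX AND TENSOR FACTORIZATION

We now turn to the model of Fan (2022). The case $k=2$ is two-mode matrix factorization.

**Assumption 2.** *Let $k\ge2$ and $\mathcal X=\mathcal C\times_1U_1\cdots\times_kU_k\in\mathbb R^{n_1\times\cdots\times n_k}$. The core $\mathcal C\in\mathbb R^{m_1\times\cdots\times m_k}$ is fixed, and $\operatorname{rank}\mathcal C_{(j)}=m_j\le n_j$ for every $j$. Each $U_j^\top$ is the last hidden layer of a fixed network as in Assumption 1, with input $Z^{(j)}\in\mathbb R^{d_j\times n_j}$, depth $L_j$ and widths $h_l^{(j)}$. In particular $h^{(j)}_{L_j}=m_j$.*

**Theorem 2.** *Suppose Assumption 2 holds, let $\ell\ge0$, and put*

$$p_\ell=\sum_{j=1}^kn_jh^{(j)}_{L_j-\ell}.$$

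*A model of depth at most $\ell$ with fewer than $p_\ell-\sum_jm_j^2$ parameters represents $\mathcal X$ only for a null set of $(Z^{(1)},\dots,Z^{(k)})$. Some model of depth at most $\ell$ with $p_\ell$ parameters always represents $\mathcal X$.*

The gap between the bounds does not depend on the tensor size. The competing model may use any tensor format and may mix the modes freely, yet the costs of the modes still add up.

For example, the synthetic tensors of Fan (2022) use widths $2,10,20$, random weights and a Gaussian core, so they satisfy Assumption 2 almost surely. As the side lengths grow, the optimal number of parameters per slice tends to $20$ at depth zero, $10$ at depth one, and $2$ at every greater depth.

## 4 APPROXIMATE FACTORIZATION

For a fixed architecture with bounded parameters, the exact lower bound gives an error that persists as the tensor grows.

**Theorem 3.** *Suppose Assumption 2 holds, and let the columns of each $Z^{(i)}$ be independent samples from a fixed compactly supported density. Fix a bound $B$ and a competing multi-mode architecture with standard activations and widths independent of $n_1,\dots,n_k$. Suppose its network for some mode $j$ has $\ell$ layers and latent dimension $\tilde d_j<h^{(j)}_{L_j-\ell}$.*

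*Then there is $c>0$ such that, with probability tending to one as $\min_in_i\to\infty$, every tensor $\tilde{\mathcal X}$ of this architecture with all parameters in $[-B,B]$ satisfies*

$$\frac{\|\tilde{\mathcal X}-\mathcal X\|_F^2}{n_1\cdots n_k}\ge c.$$

**Remark 2.** The constant $c$ is not explicit, and it depends on the architecture and on $B$. As with border rank, limits with unbounded weights can beat the exact bound. Let $f_a(z)=\exp(\exp(\mu_az))$ for $a\le2h$, with $\mu_a$ linearly independent over $\mathbb Q$. An exact model of depth one needs $2h$ parameters. Now use the $h+1$ codes $z$ and $u_a=e^{\mu_az}+\epsilon f_{a+h}(z)$, $a\le h$. Then $(u_a-e^{\mu_az})/\epsilon=f_{a+h}(z)$, and $e^{u_a}\to f_a(z)$ as $\epsilon\to0$.

Between one and two hidden layers, a different argument gives a quantitative separation at constant error.

**Theorem 4.** *There are absolute constants $c,m_0>0$ with the following property. Let $m\ge m_0$ be even, let $s$ be odd with $m<s\le m^2$, and let $n\le e^m$ be a multiple of $s$. Fix a 1-Lipschitz activation $g$ and a bound $B\ge m^2$. There is a matrix*

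$$X=\sin\big(W_2\sin(W_1Z+b_1\mathbf 1^\top)\big)\in[-1,1]^{m\times n},$$

*with latent dimension one, both widths $m$, and all parameters in $[-m^2,m^2]$, for which the following holds. If $\tilde X=\tilde W_2\,g(\tilde W_1\tilde Z+\tilde b\mathbf 1^\top)$ has width $\tilde h$, latent dimension $\tilde d\ge1$, all parameters in $[-B,B]$, and $\|\tilde X-X\|_F^2\le mn/4$, then*

$$\tilde h>\frac s4\qquad\text{or}\qquad\tilde d>\frac{c\,m^2}{s\log m\log B}.$$

Take $s\asymp m^{3/2}$, $n\asymp m^2$, and $B$ polynomial in $m$. Two hidden layers represent $X$ with $O(m^2)$ parameters. One hidden layer needs $m\tilde h+n\tilde d=\Omega(m^{5/2}/\log^2m)$ parameters to reach mean squared error $1/4$.

**Remark 3.** A superpolynomial version of Theorem 4 for long codes would imply data structure lower bounds. Suppose a rounded latent vector can be stored in $S$ bits so that each of the $q$ leading bits of each entry of its column can be read with $t$ bit probes. Use the memory as the code. Each leaf of a query's decision tree is a conjunction, which one ReLU computes. This gives an approximate factorization with latent dimension $S$ and one hidden layer of width $O(mq2^t)$. Excluding all polynomial widths, with $S$ at least twice the length of the rounded vector, would therefore give $t=\omega(\log m)$. To our knowledge, no such bound is known for an efficiently computable static problem (see Dvir et al., 2019).

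## 5 CONCLUSION

For almost all networks with nondecreasing widths and exponential-rational activations, truncation is the most economical exact factorization at every smaller depth. The same holds for multi-mode tensors with a core of full multilinear rank, up to an additive constant. This supplies, in the exact setting, the lower bound missing from the parameter-count explanation of deep factorization. Quantitative approximation bounds at every depth remain open, as does the case of competitors with learned activation functions.

## REFERENCES

J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93(2):252–268, 1971.

B. Bailey and M. Telgarsky. Size-noise tradeoffs in generative networks. In *NeurIPS*, 2018.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Mathematical Journal*, 84(2):497–540, 1996.

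Z. Dvir, A. Golovnev, and O. Weinstein. Static data structure lower bounds imply rigidity. In *STOC*, 2019.

R. Eldan and O. Shamir. The power of depth for feedforward neural networks. In *COLT*, 2016.

J. Fan. Multi-mode deep matrix and tensor factorization. In *ICLR*, 2022.

J. Fan and J. Cheng. Matrix completion by deep matrix factorization. *Neural Networks*, 98:34–41, 2018.

C. Fefferman. Reconstructing a neural net from its output. *Revista Matemática Iberoamericana*, 10(3):507–555, 1994.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

R. Raz. Elusive functions and lower bounds for arithmetic circuits. *Theory of Computing*, 6:135–177, 2010.

J. F. Ritt. *Integration in Finite Terms*. Columbia University Press, 1948.

M. Rosenlicht. On Liouville's theory of elementary functions. *Pacific Journal of Mathematics*, 65(2):485–492, 1976.

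I. Safran. Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.

M. Telgarsky. Benefits of depth in neural networks. In *COLT*, 2016.

V. Vlačić and H. Bölcskei. Affine symmetries and neural network identifiability. *Advances in Mathematics*, 376, 2021.

B. Zilber. Pseudo-exponentiation on algebraically closed fields of characteristic zero. *Annals of Pure and Applied Logic*, 132(1):67–95, 2005.

## A PROOF OF THEOREMS

Theorems 1–3 follow from one lemma. Consider a network $t_0=z$, $t_l=g_l(W_lt_{l-1}+b_l)$, $l=1,\dots,L$, in which each unit may have its own exponential-rational activation. Let $\Lambda_l$ be the diagonal matrix of the constants $\lambda$ in layer $l$. Call the network *admissible* if each $M_l=\Lambda_lW_l$ has full column rank and rows that are linearly independent over $\mathbb Q$.

**Lemma 1.** *For an admissible network the following hold.*

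*(a) The coordinates of $t_L$ are linearly independent functions.*

*(b) Let $0\le\ell<L$. Let $\Psi$ be a polynomial map whose Jacobian at $t_L(z)$ has nullity at most $\kappa$ for some $z$. If a model of depth at most $\ell$ with $p$ parameters represents $\Psi(t_L(z))$ for a non-null set of $z$, then $p\ge h_{L-\ell}-\kappa$.*

The lemma is proved in Appendix B.

### A.1 Proof for Theorem 1

For the upper bound, take the entries of $T_{\max(L-\ell,0)}$ as parameters and evaluate the remaining layers. Each exponential-rational activation has depth one, since $e^{\lambda x}$ is obtained from one exponential, one sine and one cosine in parallel.

For the lower bound, we may assume $L>\ell$. Otherwise prepend layers of width $d$ with identity weights and activation $\sinh$. This changes $Z$ by a diffeomorphism, so it preserves null sets, and it agrees with the convention $h_l=d$ for $l\le0$.

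Regard $Z\mapsto T_L$ as a single network with weights $I_{n_2}\otimes W_l$ and widths $n_2h_l$. Block-diagonal sums preserve full column rank and rational independence of rows, so this network is admissible. The map $\Psi(T)=W_{L+1}T$ is linear and injective. Lemma 1(b) with $\kappa=0$ gives the bound. ∎

### A.2 Proof for Theorem 2

The upper bound follows by truncating each network as above.

For the lower bound, prepend $\sinh$ layers until all networks have a common depth $L>\ell$. Stack $n_j$ copies of network $j$, for all $j$, into one admissible network. Its layer $L-\ell$ has width $p_\ell$. Let $\Psi(U_1,\dots,U_k)=\mathcal C\times_1U_1\cdots\times_kU_k$.

By Lemma 1(a) and $n_j\ge m_j$, some input makes every $U_j$ of full column rank. At this point, let $(\dot U_1,\dots,\dot U_k)$ lie in the kernel of the Jacobian of $\Psi$, and let $\Pi_j$ project onto the orthogonal complement of the column space of $U_j$. Applying $\Pi_j$ in mode $j$ removes all terms of the derivative but one, leaving

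$$\Pi_j\dot U_j\,\mathcal C_{(j)}\Big(\bigotimes_{i\ne j}U_i\Big)^\top=0.$$

The product of the last two factors has full row rank, so $\Pi_j\dot U_j=0$. Hence $\dot U_j=U_jA_j$ for an $m_j\times m_j$ matrix $A_j$, and the nullity is at most $\sum_jm_j^2$. Apply Lemma 1(b). ∎

### A.3 Proof for Theorem 3

Put $N=n_1\cdots n_k$. Write $\mathcal X_{(j)}=U_jA$ and $\tilde{\mathcal X}_{(j)}=\tilde U_j\tilde A$, where $A=\mathcal C_{(j)}(\bigotimes_{i\ne j}U_i)^\top$ and $\tilde A$ is defined likewise.

A nonzero analytic function vanishes only on a null set. By Lemma 1(a), each $U_i^\top U_i/n_i$ therefore converges to a positive definite matrix. With probability tending to one, $\sigma_{\min}(A)\ge c_1\sqrt{N/n_j}$ for a constant $c_1>0$. The bound on the parameters gives $\|\tilde A\|_F\le C_1\sqrt{N/n_j}$. Thus $M=\tilde AA^+$ lies in a fixed compact set, and

$$\frac1{n_j}\|\tilde U_jM-U_j\|_F^2\le\frac1{c_1^2N}\|\tilde{\mathcal X}-\mathcal X\|_F^2. \tag{3}$$

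Let $f$ be the true network of mode $j$. Let $\vartheta$ consist of $M$ and the weights and biases of the competing network of that mode, and let $G_\vartheta$ be that network followed by $M^\top$. Define

$$e(\vartheta,z)=\min_{\tilde z\in[-B,B]^{\tilde d_j}}\|G_\vartheta(\tilde z)-f(z)\|^2.$$

This function is continuous. For fixed $\vartheta$, the map $G_\vartheta$ is a model of depth at most $\ell$ with $\tilde d_j$ parameters. Theorem 1, with one column and identity output matrix, gives $e(\vartheta,z)>0$ for almost every $z$. Hence $\mathbb E\,e(\vartheta,z)$ is positive and continuous in $\vartheta$, so its minimum $c_2$ over the compact parameter set is positive.

The left side of (3) is at least the sample mean of $e(\vartheta,\cdot)$. By the uniform law of large numbers, this mean exceeds $c_2/2$ for all $\vartheta$ with probability tending to one. Take $c=c_1^2c_2/2$. ∎

### A.4 Proof for Theorem 4

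**The first layer.** Draw $k_1,\dots,k_{m/2}$ without replacement from $\{1,\dots,(s-1)/2\}$. For $1\le\Delta<s$, put

$$\rho_\Delta=\frac2m\sum_a\cos(2\pi k_a\Delta/s).$$

Its mean is $-1/(s-1)$. The inequality of Hoeffding (1963) for sampling without replacement gives $\Pr(|\rho_\Delta|>1/2)\le2e^{-m/64}$. For large $m$ we can therefore fix frequencies with all $|\rho_\Delta|\le1/2$.

Let the first layer compute $\sin(k_az)$ and $\sin(k_az+\pi/2)$, and take the latent values $2\pi i/n$, $i=1,\dots,n$. Split them into $n/s$ blocks of $s$ equally spaced points. On each block, the first-layer matrix $T\in\mathbb R^{m\times s}$ satisfies $TT^\top=(s/2)I$. The matrix $(2/m)T^\top T$ has unit diagonal and off-diagonal entries $\rho_\Delta$.

**The second layer.** Set $\sigma^2=4\log s$ and $W_2=\sigma\sqrt{2/m}\,\Gamma$, where $\Gamma$ has independent standard Gaussian entries. For centered jointly Gaussian $x,y$ with variance $\sigma^2$ and correlation $\rho$,

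$$\mathbb E\sin x\sin y=\tfrac12\big(e^{-\sigma^2(1-\rho)}-e^{-\sigma^2(1+\rho)}\big).$$

The second moment matrix of a row of $\sin(W_2T)$ thus has diagonal entries $(1-s^{-8})/2$ and off-diagonal entries of modulus at most $s^{-2}/2$. Its least eigenvalue is at least $1/2-1/s$.

Fix a subspace $V\subset\mathbb R^s$ of dimension at most $s/4$. Let $\delta_V$ be the Frobenius distance from $\sin(W_2T)$ to the matrices with rows in $V$. For large $m$,

$$\mathbb E\,\delta_V^2\ge m\cdot\frac{3s}4\Big(\frac12-\frac1s\Big)\ge0.36\,ms.$$

As a function of $\Gamma$, $\delta_V$ is Lipschitz with constant $\tau=\sigma\sqrt{s/m}$. Such a function has variance at most $\tau^2$, and it falls $u$ below its mean with probability at most $e^{-u^2/(2\tau^2)}$ (Boucheron et al., 2013). Hence $\mathbb E\,\delta_V\ge0.59\sqrt{ms}$ for large $m$, and

$$\Pr\big(\delta_V\le0.55\sqrt{ms}\big)\le\exp(-c_1m^2/\log m) \tag{4}$$

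for an absolute constant $c_1>0$.

**The union bound.** Let $d_0=\lfloor cm^2/(s\log m\log B)\rfloor$ with $c\le1$. If $d_0=0$ there is nothing to prove. Otherwise, by padding with zeros, it suffices to exclude $\tilde h=\lfloor s/4\rfloor$ and $\tilde d=d_0$.

Round $\tilde W_1$, $\tilde b$ and the codes of one block toward zero, to multiples of $B^{-5}$. Since $\tilde d\le B$ and $\tilde h\le B/4$, each entry of $\tilde X$ changes by at most

$$\tilde hB(2\tilde dB+1)B^{-5}\le B^{-1}\le0.05.$$

The rows of the rounded matrix lie in the row space $V$ of the rounded hidden layer, whatever $\tilde W_2$ is. The number of these subspaces is at most

$$(3B^6)^{\tilde d(\tilde h+s)+\tilde h}\le\exp(Cc\,m^2/\log m),$$

with $C$ absolute. Choose $c\le c_1/(2C)$, and apply (4) to all these subspaces and to all of the at most $e^m$ blocks. With probability tending to one, every such $\delta_V$ exceeds $0.55\sqrt{ms}$, and the entries of $W_2$ lie in $[-m^2,m^2]$. On this event every competitor has error greater than $0.5\sqrt{ms}$ on every block. Summing squares gives $\|\tilde X-X\|_F^2>mn/4$. ∎

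## B PROOF FOR LEMMAS

The proof of Lemma 1 uses formal differentials, which obey the chain rule for algebraic operations only. Each transcendental operation leaves a *defect form*. We compare the defect forms of the network with those of the model, and show that a missing layer must be paid for by differentials of parameters.

### B.1 Formal differentials

Let $O$ be an open ball in the input space, with coordinates $z_i$ and partial derivatives $\partial_i$. Let $K$ be the fraction field of the complex-valued real-analytic functions on $O$. The elements of $K$ killed by all $\partial_i$ are the constants.

Let $\mathcal D$ be the space of Kähler differentials of $K$ over $\mathbb C$. It is the $K$-vector space generated by symbols $\mathrm du$, $u\in K$, subject only to $\mathbb C$-linearity and the product rule. All spans and dimensions below are over $K$. For a subfield $F\supset\mathbb C$, write $K\,\mathrm dF$ for the span of $\{\mathrm du:u\in F\}$. If $u$ is algebraic over $F$, differentiating its minimal polynomial gives $\mathrm du\in K\,\mathrm dF$.

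We use the standard contractions and Lie derivatives

$$\iota_i(a\,\mathrm du)=a\,\partial_iu,\qquad\mathcal L_i(a\,\mathrm du)=(\partial_ia)\,\mathrm du+a\,\mathrm d(\partial_iu).$$

They satisfy $\mathcal L_i(a\eta)=(\partial_ia)\eta+a\mathcal L_i\eta$. For analytic $v$ and $u$, the defect forms are

$$\omega(v)=\frac{\mathrm de^v}{e^v}-\mathrm dv,\qquad\eta_I(u)=\mathrm dI(u)-I'(u)\,\mathrm du,\quad I\in\{\log,\arctan,\operatorname{erf}\}.$$

Every $\iota_i$ kills every defect form. Direct calculation gives

$$\mathcal L_i\omega(v)=0,\qquad\mathcal L_i\eta_I(u)=(\partial_iu)\big(\mathrm dI'(u)-I''(u)\,\mathrm du\big). \tag{5}$$

The last expression is zero for $\log$ and $\arctan$, whose derivatives are rational. For $\operatorname{erf}$ it is a multiple of $\omega(-u^2)$.

The next two lemmas are the classical tools behind the theorem of Ax (1971).

**Lemma 2.** *Let $\mathcal M\subset\mathcal D$ be a subspace stable under all $\mathcal L_i$. Suppose $\mathcal L_i\eta_a\in\mathcal M$ for all $i$ and $a=1,\dots,h$. Then $\{q\in K^h:\sum_aq_a\eta_a\in\mathcal M\}$ has a basis in $\mathbb C^h$.*

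*Proof.* Applying $\mathcal L_i$ shows that this space is stable under $\partial_i$. Take its basis in reduced row echelon form. The derivative of a basis vector lies in the space and vanishes at all pivot positions, so it is zero. ∎

**Lemma 3** (Rosenlicht, 1976, Proposition 4). *Let $\mathbb C\subset F\subset K$ be fields, let $u\in K$, and let $y_1,\dots,y_h\in K$ be nonzero. Let $c_1,\dots,c_h\in\mathbb C$ be linearly independent over $\mathbb Q$. If*

$$\sum_ac_a\frac{\mathrm dy_a}{y_a}+\mathrm du\in K\,\mathrm dF, \tag{6}$$

*then $u$ and all $y_a$ are algebraic over $F$.*

For arbitrary complex $c_a$, expand the coefficients in a $\mathbb Z$-basis of the additive group they generate, and combine the $y_a$ into the corresponding products of integer powers. Lemma 3 then gives the following *splitting rule*: if (6) holds with any complex coefficients, then the logarithmic sum and $\mathrm du$ each belong to $K\,\mathrm dF$.

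### B.2 The forms of the network

Let $v_l=\Lambda_l(W_lt_{l-1}+b_l)$, and let $\omega_l$ be the vector with entries $\omega(v_{l,a})$. Let $\mathcal A_l$ be the span of all $\mathrm dz_i$ and the entries of $\omega_1,\dots,\omega_l$.

For an activation $g(x)=R(x,e^{\lambda x})$, put $\gamma(x)=e^{\lambda x}\,\partial_yR(x,e^{\lambda x})$. This analytic function is not identically zero, because $x$ and $e^{\lambda x}$ are algebraically independent. We have

$$\mathrm dg(u)=g'(u)\,\mathrm du+\gamma(u)\,\omega(\lambda u).$$

Let $H_l$ be the diagonal matrix of the values of $\gamma$ at the pre-activations of layer $l$. By induction, the entries of $\mathrm dv_l$ lie in $\mathcal A_{l-1}$, and

$$\mathrm dt_l\equiv H_l\omega_l,\qquad\mathrm dv_{l+1}\equiv M_{l+1}H_l\omega_l\pmod{\mathcal A_{l-1}}, \tag{7}$$

where the second congruence applies for $l<L$.

**Lemma 4.** *In an admissible network, for every $l\ge1$, the entries of $\omega_l$ are linearly independent modulo $\mathcal A_{l-1}$, and $H_l$ is invertible over $K$.*

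*Proof.* We use induction on $l$. Suppose the entries of $\omega_l$ are dependent modulo $\mathcal A_{l-1}$. Applying the contractions shows that the relation involves no $\mathrm dz_i$. Lemma 2 with $\mathcal M=0$ then gives a relation $\sum_{i\le l}q_i^\top\omega_i=0$ with complex coefficients and $q_l\ne0$.

Expand these coefficients in a $\mathbb Z$-basis as above, and apply Lemma 3 with $F=\mathbb C$. We obtain integer vectors $\nu_1,\dots,\nu_l$, with $\nu_l\ne0$, for which $\exp(\sum_i\nu_i^\top v_i)$ is constant. Thus $\sum_i\nu_i^\top v_i$ is constant.

If $l=1$, this gives $\nu_1^\top M_1=0$. If $l\ge2$, apply $\mathrm d$ and reduce modulo $\mathcal A_{l-2}$. By (7) and the induction hypothesis, $\nu_l^\top M_l=0$. In both cases the rational independence of the rows is contradicted.

In particular, each $\omega(v_{l,a})$ is nonzero, so no pre-activation is constant. Since $\gamma$ has isolated zeros, the diagonal entries of $H_l$ are nonzero in $K$. ∎

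### B.3 The forms of the model

**Lemma 5.** *Suppose a model of depth at most $\ell$ with $p$ parameters represents the value of an analytic map $x(z)$ for a non-null set of $z$. Then, for a suitable ball $O$, there are fields*

$$\mathbb C(\phi_1,\dots,\phi_p)=F_0\subset F_1\subset\cdots\subset F_J\subset K$$

*such that $F_J$ contains the coordinates of $x$, and each stage $r$ is of one of three kinds:*

- *algebraic: it adjoins an element algebraic over $F_{r-1}$;*
- *exponential: it adjoins finitely many $e^v$, with $v\in F_{r-1}$ analytic;*
- *primitive: it adjoins $I(u)$, with $u\in F_{r-1}$ analytic and $I\in\{\log,\arctan,\operatorname{erf}\}$.*

*There are exactly $\ell$ exponential stages, some possibly empty. Whenever $\operatorname{erf}(u)$ is adjoined, $e^{-u^2}$ was adjoined at an earlier exponential stage.*

*Proof.* For a positive integer $M$, let $\Sigma_M$ consist of the pairs $(z,u)$ in which $u$ lists all values of a run with output $x(z)$, all coordinates lie in $[-M,M]$, and all arguments of logarithms are at least $1/M$. This set is definable in the o-minimal structure $\mathbb R_{\rm an}$ of restricted analytic functions. In that structure, non-null definable sets have interior, definable surjections have definable sections, and a definable function on an open set is analytic on some ball (van den Dries & Miller, 1996). For some $M$ the projection of $\Sigma_M$ to $z$ is non-null. On some ball we can therefore choose a run whose values are all analytic in $z$. Let $\phi_1,\dots,\phi_p$ be its inputs.

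The graph of a semialgebraic function is a finite union of sets of the form $\{P(a,y)=0,\ Q_i(a,y)>0\}$. At a point of such a set, $P(a,\cdot)$ is not the zero polynomial, since otherwise the graph would contain a vertical interval. Shrink the ball so that each semialgebraic step stays in one of these sets. Its value is then algebraic over the field generated by its arguments.

Replace each $\sin u$ or $\cos u$ by the exponential $e^{\sqrt{-1}\,u}$ followed by an algebraic step. Replace each $\operatorname{erf}(u)$ by the exponential $e^{-u^2}$ followed by a primitive step. Define the level of a step as the largest number of exponentials on a chain ending at it. All levels are at most $\ell$. Process the levels in increasing order. At each positive level, first adjoin all exponentials of that level together. At every level, adjoin the remaining values one at a time in program order. ∎

Let $\mathcal P$ be the span of $\mathrm d\phi_1,\dots,\mathrm d\phi_p$. Let $\mathcal B_r$ be the span of the defect forms of stages $1,\dots,r$, where algebraic stages contribute none. Induction on $r$ gives

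$$K\,\mathrm dF_r=\mathcal P+\mathcal B_r. \tag{8}$$

By (5), each $\mathcal L_i$ maps the defect forms of stage $r$ into $\mathcal B_{r-1}$. In particular, every $\mathcal B_r$ is stable under the $\mathcal L_i$.

### B.4 Proof for Lemma 1

Part (a) follows from (7) and Lemma 4, which show that the entries of $\mathrm dt_L$ are linearly independent.

For part (b), apply Lemma 5 to $x=\Psi(t_L)$. For $1\le l\le L$ and $0\le r\le J$, define

$$\mathcal S_{l,r}=\mathcal A_{l-1}+\mathcal B_r,\qquad\alpha_{l,r}=\dim\frac{\mathcal A_l+\mathcal B_r}{\mathcal S_{l,r}},\qquad\beta_{l,r}=\dim\frac{\mathcal P+\mathcal S_{l,r}}{\mathcal S_{l,r}}.$$

Thus $\alpha_{l,r}$ is the rank of the map $q\mapsto q^\top\omega_l$ modulo $\mathcal S_{l,r}$, defined on $K^{h_l}$. Its kernel

$$Q_{l,r}=\{q\in K^{h_l}:q^\top\omega_l\in\mathcal S_{l,r}\}$$

has codimension $\alpha_{l,r}$.

We start at $(l,r)=(L,J)$ and remove the stages one at a time. An exponential stage takes us to $(l-1,r-1)$, and any other stage takes us to $(l,r-1)$. The path ends at $(L-\ell,0)$. We show that $\beta-\alpha$ never decreases along it.

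**Step 1: the starting value.** By (8), the entries of $\mathrm dx$ lie in $\mathcal P+\mathcal B_J$. By (7),

$$\mathrm dx\equiv\Psi'(t_L)H_L\omega_L\pmod{\mathcal A_{L-1}}.$$

A minor of $\Psi'(t_L)$ that is nonzero at one input is nonzero in $K$, by analyticity. The row space of $\Psi'(t_L)H_L$ therefore has codimension at most $\kappa$. So the entries of $\mathrm dx$ span a space of dimension at least $\alpha_{L,J}-\kappa$ modulo $\mathcal S_{L,J}$, and

$$\beta_{L,J}-\alpha_{L,J}\ge-\kappa. \tag{9}$$

**Step 2: what a removed stage reveals.** An algebraic stage changes neither $\alpha$ nor $\beta$. Consider any other move, from $(l,r)$ to $(l',r-1)$. Write $\mathcal S=\mathcal S_{l,r}$ and $\mathcal S'=\mathcal S_{l',r-1}\subset\mathcal S$. We claim that there is a subspace $Q'\subset K^{h_{l'}}$ of codimension at most $\alpha_{l,r}$ such that

$$q^\top\omega_{l'}\in(\mathcal P+\mathcal S')\cap\mathcal S\qquad\text{for all }q\in Q'. \tag{10}$$

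Let $\eta_b$ be the defect forms of stage $r$. Each element of $Q_{l,r}$ comes from a relation among $\omega_1,\dots,\omega_l$, the $\eta_b$ and the $\mathrm dz_i$, modulo $\mathcal B_{r-1}$. The contractions show that the $\mathrm dz_i$ do not occur. By Lemma 2 with $\mathcal M=\mathcal B_{r-1}$, the space $Q_{l,r}$ is spanned by the vectors $q_l$ appearing in relations

$$\sum_{i\le l}q_i^\top\omega_i+\sum_bc_b\eta_b\in\mathcal B_{r-1}\subset K\,\mathrm dF_{r-1} \tag{11}$$

whose coefficients are all complex constants.

*Suppose stage $r$ is exponential,* so that $l\ge2$ and $l'=l-1$. Modulo $K\,\mathrm dF_{r-1}$, each $\eta_b$ is a logarithmic differential. The only term of (11) that is not logarithmic is then $-\mathrm d(\sum_iq_i^\top v_i)$. The splitting rule and (8) give

$$\sum_{i\le l}q_i^\top\mathrm dv_i\in\mathcal P+\mathcal B_{r-1}.$$

The terms with $i<l$ lie in $\mathcal A_{l-2}$. By (7),

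$$q_l^\top M_lH_{l-1}\omega_{l-1}\in\mathcal P+\mathcal S'.$$

This form also lies in $\mathcal A_{l-1}\subset\mathcal S$. Hence (10) holds for $Q'=(M_lH_{l-1})^\top Q_{l,r}$. The map $(M_lH_{l-1})^\top$ is surjective, because $M_l$ has full column rank and $H_{l-1}$ is invertible. So $Q'$ has codimension at most $\alpha_{l,r}$.

*Suppose stage $r$ is primitive,* so that $l'=l$. Modulo $K\,\mathrm dF_{r-1}$, its defect form equals $\mathrm dI(u)$. All logarithmic terms of (11) now come from the network. The splitting rule and (8) give

$$\sum_{i\le l}\sum_aq_{i,a}\frac{\mathrm de^{v_{i,a}}}{e^{v_{i,a}}}\in\mathcal P+\mathcal B_{r-1}.$$

Modulo $\mathcal A_{l-1}$, this sum equals $q_l^\top\omega_l$, which therefore lies in $\mathcal P+\mathcal S'$. It lies in $\mathcal S$ by the definition of $Q_{l,r}$. Hence (10) holds for $Q'=Q_{l,r}$, and the claim is proved.

**Step 3: monotonicity.** The natural surjection

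$$(\mathcal P+\mathcal S')/\mathcal S'\longrightarrow(\mathcal P+\mathcal S)/\mathcal S$$

has kernel $((\mathcal P+\mathcal S')\cap\mathcal S)/\mathcal S'$, of dimension $\beta_{l',r-1}-\beta_{l,r}$. By (10), this kernel contains the image of $Q'$ under $q\mapsto q^\top\omega_{l'}$ modulo $\mathcal S'$. That map has rank $\alpha_{l',r-1}$ on the whole space, so it has rank at least $\alpha_{l',r-1}-\alpha_{l,r}$ on $Q'$. Therefore

$$\beta_{l',r-1}-\alpha_{l',r-1}\ \ge\ \beta_{l,r}-\alpha_{l,r}. \tag{12}$$

**Step 4: the final value.** At $(L-\ell,0)$ we have $\mathcal B_0=0$, so Lemma 4 gives $\alpha_{L-\ell,0}=h_{L-\ell}$. Also $\beta_{L-\ell,0}\le\dim\mathcal P\le p$. Combining (9) and (12) yields

$$p-h_{L-\ell}\ \ge\ \beta_{L-\ell,0}-\alpha_{L-\ell,0}\ \ge\ -\kappa.\qquad∎$$
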